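# Identification of non-convex fluxes in 1-d scalar conservation laws is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of the flux of a 1-d scalar conservation law from an initial datum and one final profile. We prove that it is NP-hard to decide whether some admissible flux reproduces the profile exactly. This holds for a fixed ball of $W^{2,\infty}$, for the smooth fluxes with two inflection points in that ball, and for the fluxes with a fixed Lipschitz bound.

We then determine the worst-case cost of least-squares identification over the ball of $W^{2,\infty}$. If $V$ is the total variation of the data, an exhaustive search finds the minimum up to $\varepsilon V$ in time $2^{O(\varepsilon^{-1/2})}$, times a polynomial in the size of the data. Under the Gap Exponential Time Hypothesis the order $\varepsilon^{-1/2}$ of the exponent is optimal, even for attainable targets. Without any complexity hypothesis, we construct data with an attainable target and $V=O(n^2)$ for which there are at least $2^n-1$ non-global local minimizers. We also show that any finite polyhedron is, for suitable data, a retract of the set of global minimizers. Classes of convex fluxes are not covered.

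**Keywords:** Flux identification; 1-d scalar conservation laws; Local minima; Computational complexity; Hopf formula.

## 1 Introduction

The flux of a conservation law is often a constitutive function that has to be inferred from observed solutions. The usual procedure is to minimize a least-squares misfit by a descent method, and much effort has gone into making such methods efficient when shocks are present. In this article we ask how efficient any method can be.

We consider the equation
$$
\partial_t u+\partial_x(f(u))=0\quad\text{in }\mathbb R\times(0,1),\qquad u(x,0)=u^0(x), \tag{1.1}
$$
and, given a target $u^d$, the functional
$$
J(f)=\frac12\int_{\mathbb R}|u(x,1)-u^d(x)|^2\,dx, \tag{1.2}
$$
where $u$ is the entropy solution. The data $u^0,u^d$ are compactly supported $BV$ functions with values in $[0,4]$, and we write
$$
V=TV(u^0)+TV(u^d).
$$
We fix an integer $L\ge200$ and use two classes of fluxes on $[-4,4]$:
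$$
\mathcal U_{ad}=\{f:\ \|f\|_\infty,\ \|f'\|_\infty,\ \|f''\|_\infty\le L\},\qquad
\mathcal U_{Lip}=\{f:\ \|f'\|_\infty\le L\}. \tag{1.3}
$$
The target is *attainable* if $\min_{\mathcal U_{ad}}J=0$. Any other bound $C>0$ and final time $T$ reduce to this setting, since $u(Lx/(CT),t/T)$ solves the equation with flux $Cf/L$.

This formulation was studied by James and Sepúlveda [15] and by Castro and Zuazua [4], from whom we take the classes (1.3). In [4] it is shown that minimizers exist, that they need not be unique, and that global minimizers of monotone discretizations accumulate at global minimizers of $J$. The same paper develops an alternating descent method adapted to shocks. Its authors point out that $J$ might have many local minima, and they leave that question aside.

Other works obtain the flux from suitably chosen experiments. Kang and Tanuma [16] use the trajectory of a single shock when the flux is convex. Holden, Priuli and Risebro [12] use a family of Riemann problems, and Bürger and Diehl [3] use batch settling tests for fluxes with one inflection point. When the unknown is the initial datum and the flux is uniformly convex, the exact solutions of the inverse problem form a convex set [5].

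We show that flux identification with general data behaves very differently.

1. Deciding whether $J$ vanishes at some admissible flux is NP-hard. This holds for every subclass of $\mathcal U_{Lip}$ containing the smooth fluxes of $\mathcal U_{ad}$ with exactly two inflection points (Theorem 6.1).

2. Exhaustive search minimizes $J$ over $\mathcal U_{ad}$ up to $\varepsilon V$ in time $2^{O(\varepsilon^{-1/2})}$, times a polynomial in the size of the data. Under the Gap Exponential Time Hypothesis, only the constant in the exponent can be improved in the worst case (Theorem 6.2). Under the same hypothesis, and for $L$ large, the discrete problem of [4] with polynomial fluxes of degree $M$ and a fine mesh requires time exponential in $M$ (Corollary 6.1).

3. There are data with an attainable target and $V=O(n^2)$ for which $J$ has at least $2^n-1$ non-global local minimizers in $\mathcal U_{ad}$. Moreover, every finite polyhedron is a retract of the set of global minimizers for some data (Theorems 5.1 and 5.2). These two statements are unconditional.

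In our examples $u^0$ is a step function and $u^d$ consists of repeated copies of one piecewise affine profile. The construction rests on two observations. By Hopf's formula, a convex or concave potential can test whether the graph of $f$ touches a given polygon, and touching is a disjunction over the vertices of the polygon. Two strong shocks can then absorb the whole test by time $1$, leaving no trace exactly when the test is passed. The final profile thus certifies a disjunction without revealing which of its terms is true.

The closest hardness result that we know is due to Cubitt, Eisert and Wolf [7]. They prove that recovering a Markov generator from snapshots of its evolution is NP-hard. There the dimension of the system grows, and the difficulty comes from the branches of the matrix logarithm. Here the unknown is one function of one variable. We know of no earlier complexity lower bound for flux identification. The need to prove, rather than presume, that least-squares functionals have spurious minima is illustrated for the Calderón problem in [1].

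The plan of the paper is the following. Section 2 collects the tools from Hamilton–Jacobi theory. In section 3 we turn inequalities on the flux into exact data, and in section 4 we use them to encode Boolean formulas. Section 5 deals with the minimizers of $J$ and section 6 with the cost of computing them. Section 7 discusses the scope of the results. An elementary lemma on chords is proved in the Appendix.

## 2 The potential of the solution

In this section we recall some known facts and derive two lemmas from them.

Let $H$ be Lipschitz continuous. We denote by $S_tW_0$ the viscosity solution of
$$
\partial_tW+H(\partial_xW)=0,\qquad W(\cdot,0)=W_0. \tag{2.1}
$$
All our initial data are Lipschitz, with derivative in $BV$. Let $I$ be a compact interval containing their slopes. We use the following properties, for which we refer to [6], [17] and [2].

**(P1)** The function $\partial_xS_tW_0$ takes values in $I$. It is the entropy solution with flux $H$ and datum $W_0'$.

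**(P2)** If $|H'|\le L$ on $I$ and $W_0\le Z_0$ on $[x-Lt,x+Lt]$, then $S_tW_0(x)\le S_tZ_0(x)$.

**(P3)** Replacing $H$ by $G$ changes $S_tW_0$ by at most $t\|H-G\|_{L^\infty(I)}$.

**(P4)** (Hopf's formula.) Let $\psi$ be continuous on $I$. If $\psi$ is convex and $Y(x)=\min_{p\in I}(px+\psi(p))$, then
$$
S_tY(x)=\min_{p\in I}\big(px+\psi(p)-tH(p)\big).
$$
If $\psi$ is concave, the same holds with both minima replaced by maxima.

The first lemma shows that $V$ is the natural unit in which to measure $J$.

**Lemma 2.1** *For $f,h\in\mathcal U_{Lip}$ we have $|J(f)-J(h)|\le V\|f-h\|_\infty$.*

**Proof.** Let $u,\tilde u$ be the two solutions at time $1$. Let $U,\tilde U$ be their potentials given by (P1), starting from the same primitive of $u^0$. Then
$$
J(f)-J(h)=\int_{\mathbb R}(U-\tilde U)'\Big(\frac{u+\tilde u}2-u^d\Big)dx.
$$
The second factor has compact support and total variation at most $V$. We integrate by parts and apply (P3). ∎

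The second lemma is Oleinik's chord condition, in a form that needs no regularity of the shock curve. The *chord* joining $p$ and $q$ is the segment from $(p,H(p))$ to $(q,H(q))$.

**Lemma 2.2** *Let $Z$ be a Lipschitz viscosity solution of the equation in (2.1), with $\partial_xZ\in I$, and let $P=qx-tH(q)+c$. If all chords joining $q$ to points of $I$ lie below the graph of $H$, then $\max(Z,P)$ is a viscosity solution. If they all lie above the graph, then $\min(Z,P)$ is a viscosity solution.*

**Proof.** The two cases are symmetric, and we treat the first. A maximum of two subsolutions is a subsolution, so only the supersolution property needs proof.

The function $\omega(r)=(r+\sqrt{r^2+\delta^2})/2$ is a diffeomorphism of $\mathbb R$ onto $(0,\infty)$, with $0<\omega'<1$. Suppose that a $C^1$ function $\phi$ touches $P+\omega(Z-P)$ from below at some point. Then $\tilde\phi=P+\omega^{-1}(\phi-P)$ touches $Z$ from below there. At that point $\partial_x\tilde\phi\in I$, and $\nabla\phi=\theta\nabla\tilde\phi+(1-\theta)\nabla P$ for some $\theta\in(0,1)$. The chord condition gives
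$$
\partial_t\phi+H(\partial_x\phi)\ge\theta\big(\partial_t\tilde\phi+H(\partial_x\tilde\phi)\big)+(1-\theta)\big(\partial_tP+H(q)\big)\ge0.
$$
Hence $P+\omega(Z-P)$ is a supersolution. So is its uniform limit $\max(Z,P)$ as $\delta\to0$. ∎

## 3 Inequality constraints on the flux

In this section we build data whose misfit measures the violation of one prescribed condition on the flux.

We work with the centered variable $p=u-2\in[-2,2]$. To $f\in\mathcal U_{Lip}$ we associate the Hamiltonian
$$
H(p)=f(p+2)-f(0)-4,\qquad\text{so that }H(-2)=-4.
$$
We fix the constants
$$
\rho=\frac1{800L},\qquad R=\frac{5L}{\rho}.
$$

### 3.1 The reference flux

Let
$$
F(p)=\frac{p^2}2-6(|p|-1)_+^2 .
$$
This function is even, with $F''=1$ for $|p|<1$ and $F''=-11$ for $|p|>1$. We have $F(\pm2)=-4$. The maximum of $F$ is $6/11$, attained at $\pm12/11$.

**Definition 3.1** *A function $H\in C^1([-2,2])$ is close to $F$ if $|H'-F'|\le1/100$. It is a model Hamiltonian if, in addition, $H=F$ outside the three intervals $(0,\rho)$ and $\pm(1-\rho/2,1+\rho/2)$.*

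**Lemma 3.1** *Let $H$ be close to $F$.*

1. *The chords joining $1/2$ to points of $[-1/2,1/8]$, and $-1/2$ to points of $[-1/8,1/2]$, lie above the graph of $H$.*
2. *The chords joining $2$ to points of $[-2,1/2]$, and $-2$ to points of $[-1/2,2]$, lie below the graph.*
3. *If $H$ is a model Hamiltonian, all chords joining $\pm2$ to points of $[-2,2]$ lie below the graph.*

The proof is given in the Appendix.

All model Hamiltonians give the same solution to the Riemann problem with left state $2$ and right state $-2$. At time $1$ it is
$$
r(x)=-\operatorname{sgn}(x)\min\Big(2,\frac{12+|x|}{11}\Big). \tag{3.1}
$$
Indeed, by (P4) its potential is $\min_{|p|\le2}(px-H(p))$. A model Hamiltonian satisfies $H\le6/11=H(\pm12/11)$. For $x<0$ the minimum is therefore attained in $[12/11,2]$, where $H'(p)=12-11p$. The case $x>0$ is symmetric.

### 3.2 Tests and their data

Let $Y$ be a convex or concave function with finitely many affine pieces, slopes in $[0,\rho]$ and $|Y(0)|\le1$. Let $q$ belong to the finite set
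$$
Q=\{q\in\rho\mathbb Z:\ |q|<2,\ |q|\ne1\}.
$$
We consider three kinds of conditions on $H$, which we call *tests*. Each has a *violation* $\nu\ge0$ and two associated functions $Z_0$ and $W_1$.

* The *upper test* $S_1Y(0)\le0$:
$$
\nu=\max(S_1Y(0),0),\qquad Z_0=Y,\qquad W_1=2|x|.
$$

* The *lower test* $S_1Y(0)\ge0$:
$$
\nu=\max(-S_1Y(0),0),\qquad Z_0=4L+\min\Big(Y,\frac18-\frac{|x|}2\Big),\qquad W_1=\max\Big(4L-\frac{|x|}2,\,2|x|\Big).
$$

* The *value test* $H(q)=F(q)$:
$$
\nu=|H(q)-F(q)|,\qquad Z_0=4L+qx+F(q),\qquad W_1=\max(4L+qx,\,2|x|).
$$

In all cases we set $W_0=\max(Z_0,2|x|-4)$. The functions $Z_0$, $4L-|x|/2$ and $4L+qx$ are bounded above by $4L+1+(2-\rho)|x|$. Hence
$$
W_0=2|x|-4\quad\text{and}\quad W_1=2|x|\qquad\text{for }|x|\ge R-L. \tag{3.2}
$$
For lower tests and value tests we have $Z_0\ge2L-4$ on $[-L,L]$, so that
$$
W_0=Z_0\quad\text{on }[-L,L]. \tag{3.3}
$$

The data of the test are
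$$
v^0(x)=\begin{cases}2+W_0'(x),&x<2R,\\0,&x>2R,\end{cases}\qquad
v^d(x)=\begin{cases}2+W_1'(x),&x<R,\\2+r(x-2R),&x>R.\end{cases} \tag{3.4}
$$
They take values in $[0,4]$, and each has total variation at most $12$. The function $v^0$ is a step function, and $v^d$ does not depend on $Y$. We denote by $E(f)$ the functional (1.2) for these data.

**Theorem 3.1** *Let $f\in\mathcal U_{Lip}$ and consider any test.*

1. *We have $\nu^2\le2R\,E(f)$.*
2. *If $H$ is close to $F$ and the test is an upper or a lower one, then $\nu\le8E(f)$.*
3. *If $H$ is a model Hamiltonian, then $\nu=0$ implies $E(f)=0$. For an upper test, moreover, $E(f)\le9\nu$.*

**Remark 3.1** The first assertion needs no information on the shape of $f$, and it is enough for NP-hardness. The linear bound in the second assertion is what gives the sharp exponent in Theorem 6.2.

**Proof (of Theorem 3.1).** Let $v$ be the solution with datum $v^0$. Waves travel with speed at most $L$. Hence $v(\cdot,1)=2+(S_1W_0)'$ on $(-\infty,R)$. On $(R,\infty)$, by (3.2), $v(\cdot,1)$ is the Riemann solution issued from the jump at $2R$. With $e=S_1W_0-W_1$ we obtain
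$$
E(f)\ge\frac12\int_{-\infty}^R|e'|^2dx. \tag{3.5}
$$
By (3.1), equality holds for model Hamiltonians.

*Step 1.* By (3.2) and (P2), $S_1W_0(-R)=2R-4-H(-2)=2R$. Thus $e(-R)=0$.

For an upper test, $W_0\ge Y$ gives $e(0)\ge S_1Y(0)$. For a lower test, (3.3) and (P2) give $e(0)\le S_1Y(0)$. For a value test they give $e(0)=F(q)-H(q)$. In all cases
$$
\nu\le|e(0)|\le\int_{-R}^0|e'|\,dx. \tag{3.6}
$$
The first assertion follows from (3.5) and the Cauchy–Schwarz inequality.

*Step 2.* Let $H$ be close to $F$, and put
$$
P_\pm=\pm2x-4-tH(\pm2),\qquad G_\pm=\pm\frac x2+\frac18-tH\big(\pm\tfrac12\big).
$$
We claim that, for an upper test and a lower test respectively,
$$
S_tW_0=\max(S_tY,P_+,P_-),\qquad S_tW_0=\max\big(4L+\min(S_tY,G_+,G_-),\,P_+,\,P_-\big). \tag{3.7}
$$
Both formulas hold at $t=0$. For the second one, we apply Lemma 2.2 successively with the slopes $1/2$, $-1/2$, $2$, $-2$ and the intervals $[0,\rho]$, $[0,1/2]$, $[-1/2,1/2]$, $[-1/2,2]$. Lemma 3.1 provides the chord conditions. The first formula only needs the last two applications. The claim follows from the uniqueness of viscosity solutions.

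By (3.7), $(S_1W_0)'\in[0,\rho]\cup\{\pm1/2,\pm2\}$ almost everywhere, while $W_1'\in\{\pm1/2,\pm2\}$. Therefore $|e'|$ is either zero or at least $1/4$, and so $|e'|\le4|e'|^2$. The second assertion now follows from (3.5) and (3.6).

*Step 3.* Let $H$ be a model Hamiltonian. At $t=1$ we have $P_\pm=\pm2x$ and $G_\pm=\pm x/2$.

For a value test, Lemma 2.2 and the third part of Lemma 3.1 give $S_1W_0=\max(4L+qx,2|x|)=W_1$.

For a lower test with $\nu=0$ we have $S_1Y\ge-\rho|x|\ge-|x|/2$. Then (3.7) gives $e=0$.

For an upper test, $S_1W_0=\max(S_1Y,2|x|)$ and $S_1Y\le\nu+\rho|x|$. Hence $e$ vanishes outside $[-\nu,\nu]$, and $|e'|\le3$. The equality in (3.5) gives $E(f)\le9\nu$. ∎

## 4 Encoding of Boolean formulas

In this section we combine the tests so that $J$ counts the unsatisfied clauses of a formula. All our lower bounds and examples follow from this construction.

Let $\Phi$ be a conjunction of $m$ clauses in the variables $X_1,\dots,X_n$. Each clause is a disjunction of $w$ literals, with repetitions allowed, and every variable occurs in some clause. We take $w=3$, except in Theorem 5.2.

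At a point $s\in\mathbb R^n$, the *value* of the literal $X_i$ is $s_i$ and that of $\neg X_i$ is $-s_i$. We set
$$
K_\Phi=\{s\in[-1,1]^n:\ \text{every clause has a literal of value }1\text{ at }s\}.
$$
The formula is satisfiable if and only if $K_\Phi\neq\emptyset$. In that case $K_\Phi$ contains a vertex of the cube.

**Theorem 4.1** *There are positive constants $c_1,c_2,c_3$, depending only on $L$ and $w$, with the following property. For every $\Phi$ there exist data $(u^0,u^d)$, a continuous affine map $\sigma:C([-4,4])\to\mathbb R^n$, and a continuous family of $C^\infty$ fluxes $f_s\in\mathcal U_{ad}$, $s\in[-1,1]^n$, with $\sigma(f_s)=s$, such that:*

1. *The datum $u^0$ is a step function and $V\le c_3m$. The target is the sum of $m$ equally spaced translates of a piecewise affine function that depends only on $L$ and $w$. The data are rational and can be computed, in unary notation, in time polynomial in $m$.*

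2. *For all $s\in[-1,1]^n$,*
$$
J(f_s)\le\frac{c_2}{n^2}\,\#\{\text{clauses with no literal of value }1\text{ at }s\}. \tag{4.1}
$$
*The fluxes $f_s$ and their first two derivatives are bounded by $132$. If $s\in\{-1,1\}^n$, then $f_s$ has exactly two inflection points.*

3. *If $f\in\mathcal U_{Lip}$ and $J(f)=0$, then $\sigma(f)\in K_\Phi$.*

4. *For all $f\in\mathcal U_{ad}$,*
$$
J(f)\ge\frac{c_1}{n^2}\,\#\{\text{clauses with no literal of positive value at }\sigma(f)\}. \tag{4.2}
$$

**Proof.** In step 1 we define the data, and in step 2 the fluxes $f_s$. In step 3 we extract information from tests with small violation. Steps 4 and 5 use it to prove the last two assertions.

**Step 1. The data.** Fix an integer $N\ge2$ and an even function $\chi\in C_c^\infty(-N,N)$ such that
$$
0\le\chi\le1,\qquad \chi=1\text{ on }[-1,1],\qquad|\chi''|\le1,\qquad|(y^2\chi(y))''|\le\tfrac52 .
$$
A fixed smooth cutoff in the variable $\log|y|/\log N$ has these properties when $N$ is large. Put
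$$
d=\frac{\rho}{(2N+1)(n+1)},\qquad a_i=(2N+1)\,i\,d,\qquad b_i=a_i+d.
$$
We attach the point $a_i$ to the literal $X_i$ and the point $b_i$ to $\neg X_i$. For a flux $f$ with Hamiltonian $H$ we write
$$
g(p)=\frac{p^2}2-H(p),\qquad\sigma_i(f)=\frac3{d^2}\big(g(b_i)-g(a_i)\big).
$$

We need three kinds of piecewise affine functions:

* $\pi$ interpolates $p^2/2$ on $[0,\rho]$ at the multiples of $d/2$. Thus $0\le\pi-p^2/2\le d^2/32$.
* For a clause $C$, the function $\psi_C$ interpolates $p^2/2$ at the points attached to the literals of $C$. It is defined on their convex hull $I_C$.
* On $[a_i,b_i]$, we set $\ell_i(p)=\frac{p^2}2+\frac{(p-a_i)(b_i-p)}2-\frac{d^2}3$. This is the chord of $p^2/2$, lowered by $d^2/3$.

Consider the conditions
$$
\min_{[0,\rho]}(\pi-H)\ge0, \tag{4.3}
$$
$$
\min_{I_C}(\psi_C-H)\le0, \tag{4.4}
$$
$$
\max_{[a_i,b_i]}(\ell_i-H)\ge0, \tag{4.5}
$$
$$
\max_{[a_i,b_i]}\Big(\ell_i+\frac d6\operatorname{dist}(\cdot,\{a_i,b_i\})-H\Big)\le0. \tag{4.6}
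$$
The function compared with $H$ is convex in (4.3) and (4.4), and concave in (4.5) and (4.6). By (P4), each left hand side equals $S_1Y(0)$ for a function $Y$ as in subsection 3.2. So (4.3) and (4.5) are lower tests, while (4.4) and (4.6) are upper tests.

The *block* of a clause $C$ is the following list of tests:

* the value tests for all $q\in Q$;
* the test (4.3), and the test (4.4) for $C$;
* the tests (4.5) and (4.6) for the variable of each of the $w$ literals of $C$.

We list the $m$ blocks one after the other and translate the data (3.4) of the $j$-th test by $5Rj$. Their sums are $u^0$ and $u^d$.

Before translation, each datum is supported in $[-R+L,2R]$. The corresponding solution and target are supported in $[-R,3R]$. Different tests therefore do not interact, and
$$
J(f)=\sum_jE_j(f)\qquad\text{for all }f\in\mathcal U_{Lip}. \tag{4.7}
$$

All blocks have the same number of tests and the same sequence of targets. The number $1/d$ is an integer of order $n$. Each $W_0$ has $O(n)$ affine pieces, whose coefficients are bounded rationals with denominators $O(n^2)$. Its break points are intersections of two such lines. Since $n\le wm$, the first assertion follows.

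**Step 2. The fluxes $f_s$.** Choose an even function $\tilde F\in C^\infty(\mathbb R)$ equal to $F$ for $||p|-1|\ge\rho/2$, such that $|\tilde F''|\le12$ and $\tilde F''$ has exactly two zeros. To obtain it, replace each jump of $F''$ by a monotone transition on a much shorter interval. Then restore the first two moments by adding small bumps where the second derivative equals $-11$.

Define the nonnegative functions
$$
\gamma_+(y)=\tfrac13y^2\chi(y),\qquad\gamma_-(y)=\gamma_+(y-1),\qquad
\gamma_0(y)=\Big(\tfrac18+\tfrac56\big(y-\tfrac12\big)^2\Big)\chi\big(y-\tfrac12\big).
$$
They are supported in $(-N,N+1)$ and satisfy $|\gamma_\pm''|\le5/6$ and $|\gamma_0''|\le3$. Write $s_i^\pm=\max(\pm s_i,0)$ and set
$$
H_s(p)=\tilde F(p)-d^2\sum_{i=1}^n\big(s_i^+\gamma_++s_i^-\gamma_-+(1-|s_i|)\gamma_0\big)\Big(\frac{p-a_i}d\Big),\qquad f_s(u)=H_s(u-2).
$$

The terms of the sum have disjoint supports in $(0,\rho)$. Hence $|H_s''|\le12$ and $|H_s'-F'|\le23\rho$, so $H_s$ is a model Hamiltonian. Since $F(-6)=-132$ and $F'(-6)=54$, the bound $132$ holds for $f_s$ on $[-4,4]$. If $s$ is a vertex of the cube, then $H_s''\ge1/6$ on $(0,\rho)$, and $f_s$ has exactly two inflection points.

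For $H=H_s$ we have
$$
g(a_i)=\frac{d^2}3(1-s_i^+),\qquad g(b_i)=\frac{d^2}3(1-s_i^-), \tag{4.8}
$$
and therefore $\sigma(f_s)=s$.

The value tests hold for $H_s$. So does (4.3), because $H_s\le p^2/2\le\pi$ on $[0,\rho]$. On $[a_i,b_i]$, with $y=(p-a_i)/d$, a direct computation gives
$$
\frac{H_s-\ell_i}{d^2}=s_i^+\,\frac{(1-y)(2-y)}6+s_i^-\,\frac{y(1+y)}6+(1-|s_i|)\,\frac{y(1-y)}3 .
$$
Each of the three fractions on the right is at least $\min(y,1-y)/6$, which proves (4.6). The expression vanishes at $y=1$ if $s_i\ge0$ and at $y=0$ if $s_i\le0$, which proves (4.5).

Only (4.4) can fail. At the points attached to the literals of $C$ we have $\psi_C-H_s=g$. By (4.8), the violation is at most $d^2/3$, and it is zero if some literal of $C$ has value $1$. Now (4.1) follows from (4.7) and the third part of Theorem 3.1.

**Step 3. Blocks with small violations.** Let $f\in\mathcal U_{Lip}$. Assume that all upper and lower tests in the block of a clause $C$ have violation at most $\eta\ge0$.

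By (4.4), there is $\mu\in I_C$ with $H(\mu)\ge\psi_C(\mu)-\eta$. Since $\psi_C\ge p^2/2$, we get $g(\mu)\le\eta$. By (4.3), we also have $(\psi_C-\pi)(\mu)\le2\eta$.

Consider two consecutive points attached to literals of $C$, at distance $\lambda\ge d$. Between them, $\psi_C-\pi$ is concave and vanishes at the ends. At the midpoint, which is a node of $\pi$, it equals $\lambda^2/8$. It is therefore at least $d/4$ times the distance to the nearer end. Thus some point $z$ attached to a literal of $C$ satisfies
$$
|\mu-z|\le8\eta/d,\qquad g(\mu)\le\eta. \tag{4.9}
$$
This is also true, with $\mu=z$, when $I_C$ is a single point.

Let $i$ be the index with $z\in\{a_i,b_i\}$. By (4.5), there is $\mu'\in[a_i,b_i]$ with $(H-\ell_i)(\mu')\le\eta$. Let $z'$ be an endpoint of $[a_i,b_i]$ nearest to $\mu'$. By (4.6), $d|\mu'-z'|/6\le2\eta$. Using the identity
$$
g=\frac{d^2}3-\frac{(p-a_i)(b_i-p)}2-(H-\ell_i),
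$$
we obtain
$$
|\mu'-z'|\le12\eta/d,\qquad g(\mu')\ge\frac{d^2}3-7\eta. \tag{4.10}
$$

**Step 4. Exact solutions.** Suppose that $J(f)=0$. By (4.7) and the first part of Theorem 3.1, all violations vanish. Conditions (4.3) and (4.6) show that $g(a_i)$ and $g(b_i)$ belong to $[0,d^2/3]$ for every $i$. Hence $\sigma(f)\in[-1,1]^n$.

Given a clause, step 3 with $\eta=0$ yields $g(z)=0$ and $g(z')=d^2/3$. So $z'\neq z$, and the literal attached to $z$ has value $3(g(z')-g(z))/d^2=1$. This proves the third assertion.

**Step 5. The lower bound.** Let $f\in\mathcal U_{ad}$ and $\eta=d^2/(400L)$. Suppose that the block of a clause $C$ contributes less than
$$
\min\Big(\frac{\rho^4}{2R},\frac\eta8\Big) \tag{4.11}
$$
to the sum (4.7). We prove that $C$ has a literal of positive value at $\sigma(f)$. This implies (4.2), since (4.11) is at least $c_1n^{-2}$.

By the first part of Theorem 3.1, $|H-F|\le\rho^2$ on $Q$. Every interval $[q,q+\rho]$ with both ends in $Q$ thus contains a point where $|H'-F'|\le2\rho$. Every $p\in[-2,2]$ lies within $2\rho$ of such a point, and $|H''-F''|\le2L$. Consequently
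$$
|H'-F'|\le2\rho+4L\rho\le1/100.
$$
So $H$ is close to $F$. By the second part of Theorem 3.1, the upper and lower tests of the block have violation at most $\eta$. Hence (4.9) and (4.10) hold.

On $[0,\rho]$ we have $|g''|\le2L$, and (4.3) gives $g\ge-\eta-d^2/32$. Note that $[\mu-2d,\mu+2d]\subset[0,\rho]$. By Taylor's formula,
$$
-\eta-\frac{d^2}{32}\le g(\mu\pm d)\le\eta\pm d\,g'(\mu)+Ld^2 .
$$
It follows that $|g'(\mu)|\le2Ld$, and hence $|g'|\le6Ld$ on $[\mu-2d,\mu+2d]$. This interval contains $[a_i,b_i]$, because $|\mu-z|\le d$. From (4.9) and (4.10) we conclude that
$$
g(z')-g(z)\ge\frac{d^2}3-8\eta-6Ld\,\frac{20\eta}d=d^2\Big(\frac1{30}-\frac1{50L}\Big)>0.
$$
Therefore $z'\ne z$, and the literal attached to $z$ has positive value. ∎

**Remark 4.1** All the fluxes $f_s$ coincide outside the interval $(2,2+\rho)$. Those with $s\in\{-1,1\}^n$ satisfy $f_s''\ge1/6$ on it. The difficulty therefore persists if the flux is known outside this interval and known to be uniformly convex inside it.

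## 5 Local and global minimizers

In this section we give two consequences of Theorem 4.1 that involve no complexity hypothesis. We endow $\mathcal U_{ad}$ with the uniform topology, for which it is compact. By Lemma 2.1, $J$ is continuous.

**Theorem 5.1** *For every $n$ there are data with an attainable target and $V\le C(L)n^2$, a level $\lambda>0$, and $2^n$ pairwise disjoint relatively open subsets of $\mathcal U_{ad}$ such that:*

* *their union contains the sublevel set $\{J\le\lambda\}$;*
* *each of them contains a local minimizer of $J$ at which $J\le\lambda$;*
* *all global minimizers lie in a single one of them.*

*In particular, $J$ has at least $2^n-1$ local minimizers that are not global.*

**Remark 5.1** A continuous descent path that starts below the level $\lambda$ stays in the open set where it starts. In all but one of the $2^n$ sets it cannot approach a global minimizer.

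**Proof (of Theorem 5.1).** Fix an integer $A>c_2/c_1$. Let $\Phi$ consist of the $n$ clauses $X_1,\dots,X_n$ and, for each $i$, of $An$ copies of $X_i\vee\neg X_i$. Literals are repeated so that $w=3$. There are $n+An^2$ clauses, and $K_\Phi=\{(1,\dots,1)\}$. We take $\lambda=c_2/n$ and
$$
\Omega_s=\{f\in\mathcal U_{ad}:\ s_i\sigma_i(f)>0\text{ for all }i\},\qquad s\in\{-1,1\}^n.
$$

If $\sigma_i(f)=0$ for some $i$, then (4.2) gives $J(f)\ge c_1A/n>\lambda$. This proves the first property.

By (4.1), $J(f_s)\le\lambda$. A minimizer of $J$ on the compact set $\{f\in\mathcal U_{ad}: s_i\sigma_i(f)\ge0\text{ for all }i\}$ therefore belongs to $\Omega_s$. It is a local minimizer in $\mathcal U_{ad}$.

Finally, $J(f_{(1,\dots,1)})=0$, and every zero of $J$ satisfies $\sigma(f)=(1,\dots,1)$. ∎

The example of non-uniqueness in [4, Theorem 2.1] is a family of fluxes that transport one shock at the same speed. The next result shows that the set of minimizers can be much more complicated. It is in the spirit of Mnëv's universality theorem [21], which we do not use.

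**Theorem 5.2** *For every nonempty finite simplicial complex $\Sigma$ there are data with an attainable target such that the set of minimizers of $J$ in $\mathcal U_{ad}$ retracts onto a homeomorphic copy of $\Sigma$.*

**Proof.** Let $1,\dots,n$ be the vertices of $\Sigma$. Take the clause $X_1\vee\dots\vee X_n$, together with the clause $\bigvee_{i\in B}\neg X_i$ for every nonempty set $B$ of vertices that is not a face. We repeat literals so that $w=n$. Then
$$
K_\Phi=\Big\{s\in[-1,1]^n:\ \max_is_i=1\text{ and }\{i:s_i>-1\}\text{ is a face of }\Sigma\Big\}.
$$
In barycentric coordinates $y$, the map $s_i=2y_i/\max_jy_j-1$ is a homeomorphism from $\Sigma$ onto $K_\Phi$.

By Theorem 4.1, $s\mapsto f_s$ embeds $K_\Phi$ in the set $\{J=0\}$. The map $f\mapsto f_{\sigma(f)}$ retracts this set onto the image of the embedding. ∎

## 6 The cost of minimization

In this section we treat, in turn, exact identification, approximate minimization and the discrete problem.

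An *instance* consists of a step function $u^0$ and a piecewise affine function $u^d$, both compactly supported and with values in $[0,4]$. Their break points and coefficients are rational numbers written in unary. The *size* of the instance is the length of this description. With this convention, hardness cannot come from exponentially large or exponentially precise data.

### 6.1 Exact identification

**Theorem 6.1** *Let $\mathcal U\subset\mathcal U_{Lip}$ contain all the $C^\infty$ fluxes of $\mathcal U_{ad}$ with exactly two inflection points. It is NP-hard to decide whether an instance admits $f\in\mathcal U$ with $u(\cdot,1)=u^d$. In particular, it is NP-hard to decide whether $\min_{\mathcal U_{ad}}J=0$.*

**Proof.** We reduce from 3-SAT [11], using the data of Theorem 4.1. If $s\in\{-1,1\}^n$ satisfies $\Phi$, then $f_s\in\mathcal U$ and $J(f_s)=0$. Conversely, if $f\in\mathcal U$ and $J(f)=0$, then $\sigma(f)\in K_\Phi$, so $\Phi$ is satisfiable. ∎

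### 6.2 Approximate minimization

We use two standard conjectures of complexity theory.

**(ETH)** There is $c>0$ such that 3-SAT with $m$ clauses cannot be solved in time $O(2^{cm})$. This is equivalent to the usual Exponential Time Hypothesis by the sparsification lemma [14].

**(Gap-ETH)** ([10], [20]) There are $c,\kappa>0$ such that no algorithm running in time $O(2^{cn})$ distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those for which every assignment violates at least a fraction $\kappa$ of the clauses.

**Theorem 6.2** *Let the input be an instance and a number $\varepsilon$ with $1/\varepsilon\in\mathbb N$.*

1. *There is an algorithm that returns $f\in\mathcal U_{ad}$ with $J(f)\le\min_{\mathcal U_{ad}}J+\varepsilon V$, and the value of the minimum up to $\varepsilon V$. Its running time is $2^{C\varepsilon^{-1/2}}$ times a polynomial in the size, with $C=C(L)$.*

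2. *Assume Gap-ETH. There is $c>0$ such that no algorithm running in time $2^{c\varepsilon^{-1/2}}$ times a polynomial in the size can distinguish between*
$$
\min_{\mathcal U_{ad}}J=0\qquad\text{and}\qquad\min_{\mathcal U_{ad}}J>\varepsilon V. \tag{6.1}
$$

3. *Assume only ETH. Then the same is true with $2^{\varepsilon^{-\theta}}$ in place of $2^{c\varepsilon^{-1/2}}$, for every $\theta<1/2$.*

We shall need a way to evaluate $J$. Let $J_\Delta$ be the discrete functional of [4, Section 3]. It is obtained by taking cell averages of $u^0$ and $u^d$ and replacing $u$ by the Lax–Friedrichs solution $u_\Delta$. We take $1/\Delta x\in\mathbb N$ and $\Delta t=\Delta x/(2L)$. Kuznetsov's estimate ([19], see also [13]) states that
$$
\|u_\Delta(\cdot,1)-u(\cdot,1)\|_{L^1}\le C(L)\,TV(u^0)\sqrt{\Delta x}.
$$
All the functions involved take values in $[0,4]$. Hence, with a new constant,
$$
|J_\Delta(f)-J(f)|\le C(L)\,V\sqrt{\Delta x}\qquad\text{for all }f\in\mathcal U_{ad}. \tag{6.2}
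$$

**Proof (of Theorem 6.2).**

**Step 1. The upper bound.** We construct a net of $\mathcal U_{ad}$ by the counting argument of Kolmogorov and Tikhomirov [18], taking care that its elements are admissible.

Let $k=\lceil(4L/\varepsilon)^{1/2}\rceil$ and $\delta=1/k$. The values of any $f\in\mathcal U_{ad}$ at the nodes $j\delta$, $|j|\le4k$, form a vector in the polytope
$$
\mathcal P=\{y:\ |y_j|\le L,\ \ |y_{j+1}-y_j|\le L\delta,\ \ |y_{j+1}-2y_j+y_{j-1}|\le L\delta^2\}.
$$
For $y\in\mathcal P$, the integers $q_j=\lfloor y_j/(L\delta^2)\rfloor$ satisfy $|q_j|\le k^2$ and $|q_{j+1}-2q_j+q_{j-1}|\le2$. There are at most $(2k^2+1)^25^{8k}$ integer sequences with these properties. For each of them we find, by linear programming, a vector $y\in\mathcal P$ with $q_j\le y_j/(L\delta^2)\le q_j+1$, if one exists.

We interpolate this vector linearly. On the interval of length $\delta$ centered at each interior node, we replace the interpolant by the parabola tangent to it at both ends. This changes it by at most $L\delta^2/8$ and does not increase the bounds on the function and its derivative. The second derivative is bounded by $L$, so the resulting function $h$ belongs to $\mathcal U_{ad}$.

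Every $f\in\mathcal U_{ad}$ is within $L\delta^2/8$ of its own linear interpolant. It is therefore within $2L\delta^2\le\varepsilon/2$ of one of the functions $h$. By Lemma 2.1, one of them satisfies $J(h)\le\min J+\varepsilon V/2$.

Using (6.2) with $\Delta x$ of order $\varepsilon^2$, we evaluate each $J(h)$ up to $\varepsilon V/4$, in time polynomial in $1/\varepsilon$ and the size. Logarithmically many digits suffice, because the scheme is an $\ell^1$-contraction and rounding errors only add up. We return the function with the least computed value, together with that value.

**Step 2. The lower bound under Gap-ETH.** Take the data of Theorem 4.1. If $\Phi$ is satisfiable, then $\min J=0$.

Suppose that every assignment violates at least $\kappa m$ clauses, and let $f\in\mathcal U_{ad}$. Declare $X_i$ true when $\sigma_i(f)>0$. This assignment satisfies every clause that has a literal of positive value at $\sigma(f)$. By (4.2),
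$$
J(f)\ge\frac{c_1\kappa m}{n^2}\ge\frac{c_1\kappa}{c_3n^2}\,V. \tag{6.3}
$$
Fix an integer $A>c_3/(c_1\kappa)$ and take $\varepsilon=1/(An^2)$. An algorithm for (6.1) with the stated running time would distinguish the two kinds of formulas in time $2^{c\sqrt A\,n}n^{O(1)}$. For small $c$ this contradicts Gap-ETH.

**Step 3. The lower bound under ETH.** The quasi-linear PCP theorem of Dinur [9] gives a polynomial time map from 3-SAT formulas with $m_0$ clauses to 3-SAT formulas with $m_0(\log m_0)^{O(1)}$ variables and clauses. It preserves satisfiability. If the original formula is unsatisfiable, every assignment violates a fixed positive fraction of the new clauses.

We apply step 2 to the new formula. For $\theta<1/2$ we have $\varepsilon^{-\theta}=O(n^{2\theta})=o(m_0)$, so an algorithm with the stated running time would contradict ETH. ∎

**Remark 6.1** The lower bounds also apply to algorithms that are only required to work for attainable targets. Suppose that such an algorithm returns a piecewise polynomial $f\in\mathcal U_{ad}$, with rational coefficients, satisfying $J(f)\le\varepsilon V$. Take $\varepsilon$ as in step 2. If $\Phi$ is satisfiable, then by (4.2) the signs of $\sigma(f)$ give an assignment violating fewer than $\kappa m$ clauses. For formulas of the other kind no such assignment exists. Running the algorithm for the allotted time and checking the assignment thus distinguishes the two kinds.

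### 6.3 The discrete problem with polynomial fluxes

The numerical experiments of [4] minimize a discrete functional over polynomial fluxes. Let $\mathcal U_{ad}^M$ be the set of polynomials of degree at most $M$ in $\mathcal U_{ad}$.

**Corollary 6.1** *Assume Gap-ETH, and let $L$ be larger than a suitable absolute constant. There is $c>0$ such that no algorithm, given an instance and $M$, computes $\min_{\mathcal U_{ad}^M}J_\Delta$ for $\Delta x=M^{-4}$ up to an error $VM^{-2}$ in time $2^{cM}$ times a polynomial in the size.*

**Proof.** We use the simultaneous approximation theorem [8, Chapter 8]. For $f\in C^2([-4,4])$ and $M$ larger than an absolute constant, it gives a polynomial $P$ of degree at most $M$ such that
$$
\|(f-P)^{(j)}\|_\infty\le CM^{j-2}\|f''\|_\infty,\qquad j=0,1,2,
$$
where $C$ is absolute. The bound $132$ in Theorem 4.1 does not depend on $L$. For large $L$, the polynomials approximating the fluxes $f_s$ therefore belong to $\mathcal U_{ad}^M$.

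If $\Phi$ is satisfiable, Lemma 2.1 and (6.2) give
$$
\min_{\mathcal U_{ad}^M}J_\Delta\le C'VM^{-2},
$$
with $C'=C'(L)$. If every assignment violates at least $\kappa m$ clauses, then (6.2) and (6.3) give
$$
\min_{\mathcal U_{ad}^M}J_\Delta\ge\Big(\frac{c_1\kappa}{c_3n^2}-\frac{C'}{M^2}\Big)V.
$$
Take $M=An$ with a large fixed integer $A$. The second bound then exceeds the first by more than $2VM^{-2}$. We conclude as in step 2 of the proof of Theorem 6.2. ∎

## 7 Conclusions

We have shown that one initial datum and one final profile can impose an arbitrary system of Boolean clauses on the flux. As a result, the least-squares functional can have exponentially many local minima even when the data are exact and produced by a smooth flux with two inflection points. Better descent directions, such as those of [4], cannot remove this obstruction. Under Gap-ETH, the worst-case cost of any method that guarantees a nearly global minimum over $\mathcal U_{ad}$ is that of exhaustive search, up to the constant in the exponent.

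These are worst-case statements. The total variation of the hard data grows as $\varepsilon\to0$, so they give no lower bound for a fixed experiment. They do not conflict with the reconstruction methods of [3], [12] and [16], which rely on special initial data. Nor do they decide whether the alternating descent method converges to a stationary point.

Our construction uses a concave part of the flux on each side of the convex one, in order to absorb the upper tests by two shocks. We do not know whether exact identification remains NP-hard for fluxes with a single inflection point.

## 8 Appendix

Here we prove Lemma 3.1. Closeness to $F$ is invariant under $p\mapsto-p$. The same is true of the identity $H=F$ for $3/2\le|p|\le2$, which is the only further property of model Hamiltonians that we use. It is thus enough to treat the chords with right endpoint $q=1/2$ or $q=2$.

For $z<q$ let
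$$
\Lambda(z)=\frac{H(q)-H(z)}{q-z},\qquad\text{so that}\qquad\Lambda'(z)=\frac{\Lambda(z)-H'(z)}{q-z}.
$$
The chord joining $p$ and $q$ lies above the graph if $\Lambda(z)\ge\Lambda(p)$ for all $z\in(p,q)$. It lies below the graph if the reverse inequality holds.

Let $\Lambda_0$ be the same quotient for $F$. Then $|\Lambda-\Lambda_0|\le1/100$, and $\Lambda-H'$ differs from $\Lambda_0-F'$ by at most $1/50$.

**Step 1. The case $q=1/2$.** For $z\ge-1/2$ we have $\Lambda_0(z)=z/2+1/4$. Hence $\Lambda_0-F'\ge1/8$ on $[-1/2,1/4]$, and $\Lambda$ is increasing there.

If $p\in[-1/2,1/8]$ and $z\in[1/4,1/2)$, then $\Lambda_0(z)-\Lambda_0(p)\ge1/16>1/50$. So $\Lambda(z)>\Lambda(p)$ in this case too. This proves the first assertion.

**Step 2. The case $q=2$.** We have
$$
F'(z)-\Lambda_0(z)=\frac{D(z)}{2-z},\qquad D(z)=F(z)+(2-z)F'(z)+4 .
$$
Since $D'=(2-z)F''$, the function $D$ decreases on $[-2,-1]$, increases on $[-1,1]$ and decreases on $[1,2]$. Moreover $D(-1)=3/2$ and $D(3/2)=11/8$. It follows that $F'-\Lambda_0\ge11/32$ on $[-2,3/2]$. Both $\Lambda_0$ and $\Lambda$ are therefore decreasing on this interval.

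If $p\in[-2,1/2]$ and $z\in[3/2,2)$, then
$$
\Lambda_0(z)\le F'(3/2)=-\frac92,\qquad\Lambda_0(p)\ge\Lambda_0(1/2)=-\frac{11}4 .
$$
So $\Lambda(z)<\Lambda(p)$ in this case too, and the second assertion follows.

Finally, a model Hamiltonian equals the concave function $F$ on $[3/2,2]$. Hence $\Lambda$ is also decreasing on $[3/2,2)$, and thus on all of $[-2,2)$. This proves the third assertion. ∎
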